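# Time-Varying Liquidity Identifies the Efficient Price: Sharp Thresholds under Unknown Distortion of High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent Itô semimartingale is contaminated by noise of unknown law and time-varying scale, and is then recorded on a price grid through an unknown monotone rule. The usual identification assumption, that recorded prices are conditionally unbiased, fails in this model. We show that variation in liquidity can replace that assumption, and we determine how much variation is needed. Under ordinary rounding and stationary noise, the data confine integrated volatility only to an explicit half-line. In contrast, any non-constant continuous noise scale identifies the price path, the liquidity path, the noise law and the recording rule, provided the price moves across the grid. Under a non-degeneracy condition, we obtain feasible stable central limit theorems for volatility and aggregate liquidity risk. When liquidity varies with amplitude $n^{-\gamma}$, non-stationarity is consistently detectable if and only if $\gamma<1/2$. Volatility is consistently estimable if and only if $\gamma<1/4$, and its minimax exponent is then $\min(1/4,\,1/2-2\gamma)$.

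**Keywords**: Microstructure, Identification, Non-Stationarity, Liquidity, Volatility, Minimax Rates, Stable Central Limit Theorems

**JEL classification**: C12, C13, C14, C58

## 1 Introduction

High-frequency prices are used to measure both the volatility of the efficient price and the liquidity of the market. Separating the two usually rests on an *identification assumption*: given the latent variables, the recorded price is centered at the efficient price. Discreteness and clustering of prices violate this assumption. Standard estimators then converge to the volatility of a different process. The conditional variance of the recorded price also moves with the position of the price on the grid, even when liquidity is constant.

Chen and Mykland [2017] test whether microstructure noise is stationary and measure liquidity risk when it is not. They treat non-stationarity as an obstacle to volatility estimation, and point out that volatility is not identifiable in their general model once the identification assumption is dropped. This paper shows that, within a large class of distortions, non-stationarity is what restores identification. There are three contributions.

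*i)* Under ordinary rounding, and provided the price moves across the grid, integrated volatility is identified exactly when the noise scale is non-constant. A non-constant scale identifies it even if the recording rule is unknown.

*ii)* We estimate volatility and aggregate liquidity risk knowing neither the recording rule nor the noise law. The estimators have the same limit laws as they would if both were known.

*iii)* We find how much liquidity variation is needed, with matching exponents in the upper and lower bounds. The critical amplitudes are $n^{-1/2}$, $n^{-1/4}$ and $n^{-1/8}$. Between the first two, one can detect that liquidity varies, yet neither volatility nor liquidity risk can be estimated.

### 1.1 Literature review

Volatility estimators for conditionally centered noise include the two-scale estimator [Zhang et al., 2005], pre-averaging [Jacod et al., 2009] and the local method of moments [Bibinger et al., 2014]. The optimal rate is $n^{1/4}$ [Gloter and Jacod, 2001]. For a general Markov kernel, Li and Mykland [2007] show that the two-scale estimator recovers the volatility of the conditional mean of the recorded price. Under rounding, this can be far from the intended target. Jacod et al. [2009] allow rounding when the preceding noise makes it unbiased. Delattre and Jacod [1997], Rosenbaum [2009] and Li et al. [2018] let the tick shrink.

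Aït-Sahalia and Yu [2009] relate the noise level to liquidity. Noise with a time-varying scale appears in Kalnina and Linton [2008] and Jacod et al. [2017]. Chen and Mykland [2017] define aggregate liquidity risk as the quadratic variation of the noise variance, and estimate it at rates slower than $n^{1/5}$.

Several ideas used here have precedents in other fields:

- Identification through heteroskedasticity is familiar from Rigobon [2003].
- Location-scale models with unknown thresholds occur in psychometric scaling [Adams and Messick, 1958] and, with observed covariates, in ordered response [Chen and Khan, 2003].
- The periodic ambiguity in Theorem 1 is of the kind studied by Levine [1970].
- The differentiation in (8) is the classical treatment of Pexider's equation [Aczél, 1966].
- Lemma 2 is in the spirit of Norris [1986] and Hairer and Pillai [2013].

In our problem, location and scale are latent and are seen along a single path. We know of no earlier treatment of an unknown recording rule in this setting, or of the amount of liquidity variation required.

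### 1.2 Structure of this paper

Section 2 gives the model and assumptions. Section 3 treats identification, and Section 4 constructs the estimators. Section 5 gives a stationarity test and the three thresholds. Section 6 concludes. All proofs are in the Appendix.

## 2 The model and assumptions

### 2.1 Model setup

The efficient price $X$, measured in ticks, and the noise scale $\omega=e^L$ are continuous adapted processes on a filtered space $(\Omega^{(0)},\mathcal F^{(0)},\{\mathcal F^{(0)}_t\}_{t\in[0,1]},\mathbb P^{(0)})$. The variables $\eta_i$ are i.i.d. with distribution function $F$, and are independent of $\mathcal F^{(0)}$. At times $t_i=i/n$ we observe integers $Y_i$, where

$$Y_i=k\iff c_k\le X_{t_i}+\omega_{t_i}\eta_i<c_{k+1}.\tag{1}$$

Both $F$ and the thresholds $c=(c_k)_{k\in\mathbb Z}$ are unknown. *Ordinary rounding* is the case $c_k=k$. Unequal gaps describe, for example, clustering at round numbers [Harris, 1991].

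The Markov kernel of the model is determined by

$$p_k(t)=F(u_k(t)),\qquad u_k(t)=\frac{c_k-X_t}{\omega_t},\tag{2}$$

since $p_k(t_i)=\mathbb P(Y_i<k\mid\mathcal F^{(0)})$. Local frequencies recover the functions $p_k$, and the conditional law of the data depends on nothing else. We therefore call two structures $(X,\omega,F,c)$ *equivalent* if they give the same functions $p_k$. A quantity is *identified* if equivalent structures give it the same value.

### 2.2 Observational notation

Fix $\theta>0$ and put $K=\lfloor\theta\sqrt n\rfloor$, $\Delta=2K/n$, $r=\lfloor1/\Delta\rfloor$ and $s_j=(j-1)\Delta$. Block $j\le r$ is the interval $(s_j,s_{j+1}]$.

Let $\hat p^1_{j,k}$ and $\hat p^2_{j,k}$ be the frequencies of $\{Y_i<k\}$ among the $K$ odd and the $K$ even indices of block $j$. Let $\hat p_{j,k}$ be their average. Omitting $k$ gives the whole sequence. We write

$$\mathcal C(x_j)=\max_{i\le r}\Big|\Delta\sum_{j\le i}x_j\Big|,\qquad \|H\|_m=\max_{0\le i\le m}\sup_{[0,1]}|H^{(i)}|.$$

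Stable convergence, denoted $\overset{\mathcal L-s}{\longrightarrow}$, is relative to $\mathcal F^{(0)}$.

### 2.3 Assumptions

The following hold throughout.

**Assumption 1 (Noise law).** $F$ is infinitely differentiable, $F'>0$ on $\mathbb R$, $F(0)=1/2$ and $F(1)=3/4$. We write $G=F^{-1}$.

Thus the noise has median zero, and $\omega_t$ is its upper quartile. No moments are required.

**Assumption 2 (Recording rule).** The thresholds are strictly increasing and $\sup_k|c_k-k|<\infty$. Moreover $c_0=0$ and $c_N=N$ for a known integer $N\ge1$.

The last two conditions fix the origin and the unit of $X$. Up to the choice of origin, they hold for any clustering pattern that repeats every $N$ ticks.

**Assumption 3 (Itô dynamics).** The state $S=(X,L)$ satisfies $\mathrm dS_t=\mu_t\,\mathrm dt+\sigma_t\,\mathrm dW_t$, where $W$ is a $d$-dimensional Brownian motion. The drift $\mu$ is continuous and adapted. The matrix $\sigma$, with rows $\sigma^X$ and $\sigma^L$, is an Itô process with continuous adapted coefficients.

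Two properties of a compact time interval $J$ will be used. First, $J$ is **mobile** if $\bigcup_ku_k(J)=\mathbb R$. This means that every quantile curve $X_t+u\omega_t$ meets a threshold during $J$. It holds unless $X$ stays within $\bar c/2$ of an affine function of $\omega$ on $J$, where $\bar c=\sup_k(c_{k+1}-c_k)$.

Second, $J$ is **informative** if one of the following holds throughout $J$:

* **(I1)** $\sigma_t$ has rank two;
* **(I2)** $\sigma^X_t\ne0$, $\sigma^L_t=0$ and $\mu^L_t\neq0$.

Case (I1) is stochastic liquidity that is not perfectly correlated with the price. Case (I2) covers a monotone stretch of a smooth diurnal pattern.

## 3 Identification under stationarity and non-stationarity

### 3.1 Prelude: what stationary noise conceals

Let $\mathcal H$ be the set of smooth functions with $h'>0$, $h(0)=0$ and $h(x+1)=h(x)+1$. Let $\ell^x$ be the semimartingale local time of $X$ at level $x$ over $[0,1]$, and put $\ell(x)=\sum_k\ell^{x+k}$.

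**Theorem 1.** *Suppose that rounding is ordinary and that $\omega$ is a non-random constant.*

*(a) For each $h\in\mathcal H$, some model with efficient price $h(X)$, ordinary rounding and stationary noise generates exactly the same observations.*

*(b) If $\max X-\min X\ge1$, every equivalent structure has efficient price $h(X)$ for some $h\in\mathcal H$.*

*(c) Almost surely on $\{[X,X]_1>0\}$, the closure of $\{[h(X),h(X)]_1:h\in\mathcal H\}$ is*

$$\Big[\Big(\int_0^1\frac{\mathrm dx}{\ell(x)}\Big)^{-1},\ \infty\Big).\tag{3}$$

The true integrated volatility is $\int_0^1\ell$, the arithmetic mean of $\ell$. The data show only that it is at least the harmonic mean. Assuming symmetric noise does not restore identification, because odd functions $h$ preserve symmetry.

### 3.2 What non-stationary noise reveals

**Theorem 2.** *(a) The noise scales of two equivalent structures are proportional.*

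*(b) If $\omega$ is non-constant and $[0,1]$ is mobile, then $(X,\omega,F,c)$ is equivalent to no other structure.*

The proof is pathwise. Of Assumptions 1 and 3 it uses only the normalizations, the continuity of the paths, and the continuity and strict monotonicity of $F$.

**Corollary 1.** *Under ordinary rounding, on paths for which $[0,1]$ is mobile and $[X,X]_1>0$, integrated volatility is identified if and only if the noise scale is non-constant.*

## 4 Estimating volatility and aggregate liquidity risk

### 4.1 The general idea

By (2), the points $(G(p_k(t)),c_k)$ lie on a line with intercept $X_t$ and slope $\omega_t$. We first look for a quantile function and thresholds that make these plots straight at all times. We then read the state off each block.

For an increasing sequence $b$, put $\lambda_k(b)=(b_k-b_{k-1})/(b_{k+1}-b_{k-1})$. Straightness means

$$G(p_k(t))=\lambda_k(c)\,G(p_{k+1}(t))+(1-\lambda_k(c))\,G(p_{k-1}(t)).$$

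### 4.2 Estimating the noise law and the recording rule

A *candidate* is a pair $(H,b)$ such that:

- $H$ is a polynomial with rational coefficients, $H(1/2)=0$ and $H(3/4)=1$;
- $b$ is a strictly increasing rational sequence with $b_0=0$, $b_N=N$ and all but finitely many gaps equal to one.

A candidate has *level $m$* if $\|H\|_m\le\log n$ and

$$\max_{|k|\le m}\mathcal C\Big(H(\hat p_{j,k})-\lambda_k(b)H(\hat p_{j,k+1})-(1-\lambda_k(b))H(\hat p_{j,k-1})\Big)\le\frac{\log n}{\sqrt n}.\tag{4}$$

Let $\hat m\le n$ be the largest level attained. Let $(\hat G,\hat c)$ be the first candidate of that level in a fixed enumeration. Here and below, undefined estimates are set to zero.

Let $\Omega_*$ be the event that some interval with rational endpoints is both mobile and informative.

**Proposition 1.** *For every $\varepsilon>0$, compact $I\subset(0,1)$ and $k\in\mathbb Z$, on $\Omega_*$,*

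$$\sup_I\big(|\hat G-G|+|\hat G'-G'|\big)+|\hat c_k-c_k|=O_p(n^{-1/2+\varepsilon}).$$

### 4.3 The central limit theorem

Fix a smooth nondecreasing function $\rho$ that equals $0$ on $[0,1/4]$ and $1$ on $[3/4,1]$. For a sequence $q$ of cumulative probabilities, define

$$\Phi_{H,b}(q)=\sum_k\big(\rho(q_{k+1})-\rho(q_k)\big)\big(b_k-w_kH(q_k),\ \log w_k\big),\qquad w_k=\frac{b_{k+1}-b_k}{H(q_{k+1})-H(q_k)},$$

omitting terms of zero weight. The weights sum to one, so $\Phi_{G,c}(p(t))=(X_t,\log\omega_t)$.

Let $\vartheta_t=f(X_t,\log\omega_t)$ with $f$ smooth. The target is $[\vartheta,\vartheta]_1$. Taking $f(x,l)=x$ gives integrated volatility. Taking $f(x,l)=e^{2l}$ gives the aggregate liquidity risk $[\omega^2,\omega^2]_1$, which is free of grid effects.

With $\hat\vartheta^l_j=f(\Phi_{\hat G,\hat c}(\hat p^l_j))$ for $l=1,2$, set

$$U_j=(\hat\vartheta^1_{j+1}-\hat\vartheta^1_j)(\hat\vartheta^2_{j+1}-\hat\vartheta^2_j),\qquad \hat Q=\frac32\sum_{j<r}U_j,$$

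$$\hat{\mathcal V}=\frac{9\sqrt n}4\sum_{j\le r-3}\big(U_j^2+2U_jU_{j+1}-3U_jU_{j+2}\big).$$

The factor $3/2$ is the correction for block averages used by Mykland and Zhang [2017] and Chen and Mykland [2017].

Write $\mathrm d[\vartheta,\vartheta]_t=a_t\,\mathrm dt$ and $\varphi=f\circ\Phi_{G,c}$. Let $v_t$ be the variance, given $\mathcal F^{(0)}$, of the finite sum $\sum_k\partial_k\varphi(p(t))\mathbf 1\{\eta_1<u_k(t)\}$.

**Theorem 3.** *On $\Omega_*$,*

$$n^{1/4}\big(\hat Q-[\vartheta,\vartheta]_1\big)\overset{\mathcal L-s}{\longrightarrow}\mathcal{MN}(0,\mathcal V),\qquad \mathcal V=\frac94\int_0^1\Big(2\theta a_t^2+\frac{2a_tv_t}\theta+\frac{3v_t^2}{\theta^3}\Big)\mathrm dt,$$

*and $\hat{\mathcal V}\overset{\mathbb P}{\longrightarrow}\mathcal V$. The estimator built from the true $(G,c)$ has the same limit.*

Hence $n^{1/4}(\hat Q-[\vartheta,\vartheta]_1)/\hat{\mathcal V}^{1/2}$ is asymptotically standard normal on $\Omega_*\cap\{\mathcal V>0\}$.

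## 5 How much non-stationarity is needed

### 5.1 Small liquidity variation

To interpolate between Theorems 1 and 3, let

$$\omega_t=\bar\omega\exp(\delta_nL_t),\qquad\delta_n=n^{-\gamma},\quad\gamma>0,$$

where $\bar\omega$ is an unknown constant. Stationarity corresponds to $\delta_n=0$. All of $(S,F,c,\bar\omega)$ may now depend on $n$, with $d$ fixed. Such a sequence of models is **regular** if:

* the suprema over $[0,1]$ of $|S_t|$, of the coefficients in Assumption 3, and of $|(\sigma_t\sigma_t^\top)^{-1}|$ are asymptotically tight;
* the laws $F$ are tight, and $1/F'$ and each derivative of $F$ are bounded on compact sets, uniformly in $n$;
* $\bar\omega$ and the gaps $c_{k+1}-c_k$ stay in a compact subset of $(0,\infty)$.

Mobility is now expressed by the event $\mathcal M=\{\max X-\min X\ge2\bar c\}$.

### 5.2 A stationarity test

If $\omega$ is constant, then $p_1(t)$ is a smooth function of $p_0(t)$, whatever $F$ and $c$ may be. The test $T_m$ rejects stationarity when no polynomial $H$ with rational coefficients satisfies

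$$\|H\|_m\le\log n,\qquad\mathcal C\big(\hat p_{j,1}-H(\hat p_{j,0})\big)\le n^{-1/2}\log n.$$

### 5.3 The three thresholds

Put $\kappa(\gamma)=\min\{1/4,\,(1/2-2\gamma)_+\}$.

**Theorem 4.** *(a) If $\gamma<1/2$, there is an $m$ for which both error probabilities of $T_m$ tend to zero along all regular sequences. If $\gamma\ge1/2$, no test has this property.*

*(b) If $\gamma<1/4$, then along every regular sequence and for every $\varepsilon>0$, the estimator $\hat Q$ with $f(x,l)=x$ satisfies*

$$\big(\hat Q-[X,X]_1\big)\mathbf 1_{\mathcal M}=O_p\big(n^{-1/4}+n^{-1/2+2\gamma+\varepsilon}\big).$$

*(c) For every $\gamma>0$ there is $C_0>0$ such that, for any estimators $Q_n$, some regular sequence with ordinary rounding has*

$$\liminf_n\ \mathbb P\big(|Q_n-[X,X]_1|\ge C_0\,n^{-\kappa(\gamma)},\ \mathcal M\big)>0.$$

*If $\gamma\ge1/4$, the same holds with $[L,L]_1$ in place of $[X,X]_1$.*

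The estimator does not use $\gamma$. The lower bounds hold even when the recording rule is known, so learning the rule costs nothing in the exponent.

| Amplitude $n^{-\gamma}$ | Consistent test | Optimal error for volatility |
|---|---|---|
| $0<\gamma<1/8$ | yes | $n^{-1/4}$ |
| $1/8\le\gamma<1/4$ | yes | $n^{-1/2+2\gamma}$, up to a factor $n^\varepsilon$ |
| $1/4\le\gamma<1/2$ | yes | no consistent estimator |
| $\gamma\ge1/2$ | no | no consistent estimator |

**Remark 1.** The exponent $2\gamma$ arises because a periodic deformation of the noise law can be offset, to first order in $\delta_n$, by deforming both price and liquidity. Only a discrepancy of order $\delta_n^2$ remains, and it competes with a sampling error of order $n^{-1/2}$.

## 6 Conclusion

In model (1), time-varying liquidity can take the place of the identification assumption. It reveals the efficient price through an unknown recording rule and an unknown noise law, and its amplitude determines the attainable precision.

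The results have several limits. Theorem 2 covers liquidity that is perfectly correlated with the price, but Theorem 3 does not. We do not claim that $\mathcal V$ is the smallest possible variance. Jumps, serially dependent noise and noise of bounded support are not treated. The search in Section 4.2 is a theoretical construction, and its computation and finite-sample behavior have not been studied.

## 7 Appendix

### 7.1 Proof of Theorem 1

(a) For $h\in\mathcal H$,

$$X+\omega\eta\ge k\iff h(X)\ge h(k-\omega\eta)\iff h(X)-h(-\omega\eta)\ge k.$$

Take $\tilde\omega=-h(-\omega)$ and $\tilde\eta_i=-h(-\omega\eta_i)/\tilde\omega$. The law of $\tilde\eta_i$ satisfies Assumption 1, and the observations are unchanged.

(b) Mark an equivalent structure with tildes. By Theorem 2(a), proved below, $\tilde\omega$ is constant. The function $h(x)=-\tilde\omega\tilde F^{-1}(F(-x/\omega))$ is smooth, with $h'>0$ and $h(0)=0$.

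Equivalence gives $h(X_t-k)=\tilde X_t-\tilde c_k$, and $k=0$ gives $\tilde X=h(X)$. It also gives $h(y+1)-h(y)=\tilde c_k-\tilde c_{k-1}$ for $y\in X([0,1])-k$. Consecutive intervals of this form intersect, and together they cover $\mathbb R$. So the difference is a constant, which equals one because $\tilde c_N=N$.

(c) The occupation formula gives $[h(X),h(X)]_1=\int_0^1h'^2\ell$. Here $h'$ ranges over the smooth positive periodic functions with integral one. This set is convex, so the values form an interval.

The Cauchy–Schwarz inequality gives the lower bound in (3). A density proportional to $(\ell+\varepsilon)^{-1}$ gives a value at most $(\int_0^1(\ell+\varepsilon)^{-1})^{-1}$. Mollifying this bounded density and letting $\varepsilon\to0$ shows that the bound is the infimum.

Finally, let $x_0$ be a Lebesgue point with $\ell(x_0)>0$. Taking $h'\ge1/(4\varepsilon)$ on $[x_0-\varepsilon,x_0+\varepsilon]$ gives values that tend to infinity. ∎

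### 7.2 Proof of Theorem 2

(a) The increasing function $\psi=\tilde F^{-1}\circ F$ satisfies $\psi(u_k(t))=\tilde u_k(t)$. As $k\to\infty$, we have $u_k(t)\sim k/\omega_t$ and $\tilde u_k(t)\sim k/\tilde\omega_t$. By monotonicity, $\psi(u)/u\to\omega_t/\tilde\omega_t$ as $u\to\infty$. This ratio is therefore a constant $\beta$.

(b) Put $\phi(u)=\psi(u)/\beta-u$, $d_k=\tilde c_k-c_k$ and $e_t=\tilde X_t-X_t$. The sequence $d_k$ is bounded, and

$$\phi(u_k(t))=(d_k-e_t)/\omega_t.\tag{5}$$

We use the following *sweeping property*. If $\omega$ is non-constant on an interval $J$ and $A\ge0$, then for every large $u$ there is a $k$ with $[u-A,u+A]\subset u_k(J)$. To see this, choose $s,t\in J$ with $\omega_s<\omega_t$. Since the gaps are bounded, for large $u$ some $c_k$ lies between $X_s+(u+A)\omega_s$ and $X_t+(u-A)\omega_t$. Then $u_k(t)\le u-A$ and $u_k(s)\ge u+A$.

There are arbitrarily short intervals on which $\omega$ is non-constant. On these, the right side of (5) has arbitrarily small oscillation, uniformly in $k$. Hence the oscillation of $\phi$ on $[u-A,u+A]$ tends to zero as $u\to\infty$.

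Let $\bar d=\limsup_{k\to\infty}d_k$ and $\bar\phi=\limsup_{u\to\infty}\phi(u)$. For each $t$ the points $u_k(t)$ have bounded gaps, so $\bar\phi=(\bar d-e_t)/\omega_t$. Thus

$$\phi(u_k(t))-\bar\phi=(d_k-\bar d)/\omega_t\quad\text{for all }k,t.\tag{6}$$

Let $t$ minimize $\omega$. Choose $q>1$ and an interval $J$ on which $\omega$ is non-constant and at least $q\omega_t$. For every large $k$, sweeping gives $u_k(t)=u_{k'}(s)$ with $s\in J$. Here $k'>k$, because

$$c_{k'}-c_k=X_s-X_t+u_k(t)(\omega_s-\omega_t)>0.$$

By (6), $|d_{k'}-\bar d|\ge q|d_k-\bar d|$. Iterating and using boundedness, we get $d_k=\bar d$ for all large $k$.

The endpoints of the intervals $u_k([0,1])$ increase with $k$, so mobility forces consecutive intervals to intersect. Then (6) propagates $d_k=\bar d$ to every $k$, and $\phi\equiv\bar\phi$ on $\mathbb R$. Since $d_0=0$ and $\phi(0)=0$, all of $d$, $\phi$ and $e$ vanish. Finally, $\psi(1)=1$ gives $\beta=1$. ∎

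### 7.3 Conventions and two lemmas

From now on $\omega=\bar\omega e^{\delta L}$, with $\bar\omega=\delta=1$ for a fixed model. For the upper bounds we localize: stop the coefficients, and compose $S$ with a smooth compactly supported map that is the identity on a large ball. We may then assume that $S$ and all coefficients are bounded by a constant $\Lambda$. Non-degeneracy is imposed only on events.

Constants $C$ may depend on $\Lambda$ and on the finitely many thresholds in use. They are uniform along a regular sequence. We use the following notation:

- "W.h.p." means outside an event whose probability tends to zero.
- $O_*(x)$ is a variable whose $L^q$ norm is at most $C_qx$ for every $q$, uniformly in $j$ and $n$.
- $E_j$ is conditional expectation given $\mathcal G_j=\mathcal F^{(0)}_{s_j}\vee\sigma(\eta_i:t_i\le s_j)$.

Each $p_k$ stays in a compact subset of $(0,1)$. It is an Itô process with bounded continuous drift, and its diffusion coefficient is an Itô process with bounded coefficients. Let $\bar p_j$ be the time average of $p$ over block $j$, and let $e^l_j=\hat p^l_j-E(\hat p^l_j\mid\mathcal F^{(0)})$. Coordinatewise,

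$$\hat p^l_j=\bar p_j+e^l_j+O_*(\Delta^{3/2}),\qquad |e^l_j|+\sup_{s_j\le t\le s_{j+2}\wedge1}|p(t)-p(s_j)|=O_*(\Delta^{1/2}).\tag{7}$$

The first remainder is the integral over one block, against $\mathrm dp$, of a deterministic function bounded by $1/K$. Given $\mathcal F^{(0)}$, the $e^l_j$ are independent and centered.

**Lemma 1.** *For each $k$ there is $\Xi_n=O_p(1)$ such that, simultaneously for all $H\in C^4[0,1]$,*

$$\mathcal D(H):=\sup_t\Big|\Delta\sum_{j\le t/\Delta}H(\hat p_{j,k})-\int_0^tH(p_k(s))\,\mathrm ds\Big|\le\Xi_n\,n^{-1/2}\|H\|_4.$$

*Proof.* Drop $k$, and let $e_j=(e_j^1+e_j^2)/2$. Taylor expansion at $\bar p_j$ and (7) give

$$H(\hat p_j)-\frac1\Delta\int_{s_j}^{s_{j+1}}H(p(s))\,\mathrm ds=H'(\bar p_j)e_j+\|H\|_2\,O_*(\Delta).$$

Doob's inequality, applied conditionally on $\mathcal F^{(0)}$, yields $E\mathcal D(H)\le Cn^{-1/2}\|H\|_2$ for each fixed $H$.

Every $H\in C^4[0,1]$ has a 2-periodic extension with Fourier coefficients bounded by $C\|H\|_4(1+|q|)^{-4}$. Take

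$$\Xi_n=C\sqrt n\sum_{q\in\mathbb Z}(1+|q|)^{-4}\mathcal D(e^{\mathrm i\pi q\,\cdot}).$$

Its mean is at most $C\sum_q(1+|q|)^{-2}$. ∎

On an informative interval, define a surjection $A_t:\mathbb R^{d+1}\to\mathbb R^2$ as follows. In case (I1), $A_t(w,v)=\sigma_tw$. In case (I2), $A_t(w,v)=(\sigma_t^Xw,\mu^L_tv)$. For a fixed interval $J$ and either case, let $\Omega_J$ be the event that the case holds on $J$ with all singular values of $A_t$ in $[1/\Lambda,\Lambda]$.

**Lemma 2.** *For each $\varepsilon>0$ there is an integer $D=D(\varepsilon)\ge5$ such that the following holds w.h.p. on $\Omega_J$. Let $R$ be any function on the ball of radius $\Lambda$ whose derivatives of orders $0,\dots,D+1$ are bounded by $\log^2n$, and suppose that*

$$\sup_t\Big|\int_0^tR(S_v)\,\mathrm dv\Big|\le n^{-1/2}\log^2n.$$

*Then $|\partial^\alpha R(S_t)|\le n^{-1/2+\varepsilon}$ for all $t\in J$ and $|\alpha|\le2$.*

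*Proof.* Let $\tau=n^{-\varepsilon/5}$, and choose $D$ with $\tau^{(D-5)/2}\le n^{-1/2}$.

*Step 1: a curve that determines polynomials.* Let $w(v)=(v^{D+1},v^{(D+1)^2},\dots,v^{(D+1)^d})$ for $v\in[0,1]$. Distinct monomials of degree at most $D$ in $(w(v),v)$ are distinct powers of $v$. So if $A$ is onto, no nonzero polynomial $\Pi$ on $\mathbb R^2$ of degree at most $D$ vanishes along $A(w(v),v)$.

Let $|\Pi|$ be the largest absolute coefficient of $\Pi$. By compactness, there are $C,\iota>0$ such that

$$|\Pi|\le C\sup_{y\le1}\Big|\int_0^y\Pi(\zeta_v)\,\mathrm dv\Big|$$

whenever $\sup_v|\zeta_v-A(w(v),v)|\le\iota$ for some $A$ with singular values in $[1/\Lambda,\Lambda]$.

*Step 2: the path often follows this curve.* Let $T=\tau^{1/2}I_2$ in case (I1), and $T=\mathrm{diag}(\tau^{1/2},\tau)$ in case (I2). Consider the cells $[s,s+\tau]\subset J$ with $s\in\tau\mathbb Z$. On each, put

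$$B^s_v=\tau^{-1/2}(W_{s+\tau v}-W_s),\qquad\zeta^s_v=T^{-1}(S_{s+\tau v}-S_s).$$

On $\Omega_J$ we have $\max_s\sup_v|\zeta^s_v-A_s(B^s_v,v)|\to0$ in probability. For coordinates scaled by $\tau^{1/2}$, the error on one cell has $L^4$ norm $O(\tau^{1/2})$, so a union bound applies. For the second coordinate in case (I2), use the uniform continuity of $\mu^L$.

Call a cell *good* if $\sup_v|B^s_v-w(v)|\le\iota/(2\Lambda)$. Cells are good independently, with a fixed positive probability. So w.h.p. every $t\in J$ is within $\tau\log^2n$ of the left endpoint $s$ of a good cell.

The path $S$ is Hölder continuous of every order below $1/2$, with tight constants. In case (I2), $L$ is Lipschitz on $J$. Hence w.h.p. the vector $z=T^{-1}(S_t-S_s)$ satisfies $|z|\le\tau^{-1/(D+1)}$ for all these pairs $(s,t)$. None of these events involves $R$.

*Step 3: Taylor expansion.* Let $\Pi$ be the Taylor polynomial of degree $D$, at zero, of $y\mapsto R(S_s+Ty)$. The derivatives of order $D+1$ of this map are bounded by $C\tau^{(D+1)/2}\log^2n$. Step 1, applied to $\zeta^s$, gives

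$$|\Pi|\le C\big(\tau^{-1}n^{-1/2}+\tau^{(D+1)/2}\big)\log^2n.$$

Now evaluate the derivatives of order at most two at $z$. This costs a factor $(1+|z|)^{D+1}\le C\tau^{-1}$. Undoing the scaling costs at most $\tau^{-2}$. Therefore

$$|\partial^\alpha R(S_t)|\le C\big(\tau^{-4}n^{-1/2}+\tau^{(D-5)/2}\big)\log^2n\le n^{-1/2+\varepsilon}$$

for large $n$. ∎

### 7.4 Proof of Proposition 1

We prove the bound with $\pi_n=\delta^{-2}n^{-1/2+\varepsilon}$, assuming $\pi_n\to0$, in two settings.

* *A fixed model.* By countable exhaustion of $\Omega_*$, we may fix $J$ and work on $\Omega_J\cap\{J\text{ is mobile}\}$.
* *A regular sequence.* Take $J=[0,1]$ and work on $\Omega_J\cap\mathcal M$. For bounded $u$ and large $n$, the oscillation of $X+u\omega$ exceeds $\bar c$.

In both settings the following holds for each $A\ge1$ and large $n$. Every $u\in[-A,A]$ equals $u_k(t)$ for some $t\in J$ and some $k$ in a fixed finite set.

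*Step 1: $\hat m\to\infty$ in probability.* Fix $m\ge4$. Modify $G$ near $0$ and $1$ so that it is smooth on $[0,1]$. Leave it unchanged on $[1/4,3/4]$ and on the possible values of $p_k$ for $|k|\le m+1$.

Choose a candidate within $1/n$ of this function in $\|\cdot\|_m$, and within $1/n$ of these $c_k$. By Lemma 1, the left side of (4) is $O_p(n^{-1/2})$ for this candidate. So $\hat m\ge m$ w.h.p. Levels are nested, so $(\hat G,\hat c)$ then has level $m$.

*Step 2: the noise law.* Put $\psi=\hat G\circ F$, $\hat\lambda_k=\lambda_k(\hat c)$ and $\lambda_k=\lambda_k(c)$. Regard $u_k=(c_k-x)e^{-\delta l}/\bar\omega$ as a function of $(x,l)$, and let

$$R_k=\psi(u_k)-\hat\lambda_k\psi(u_{k+1})-(1-\hat\lambda_k)\psi(u_{k-1}).$$

By Step 1, (4) and Lemma 1, each $R_k$ satisfies the hypotheses of Lemma 2 w.h.p.

Change coordinates to $(y,z)=(u_{k-1},u_{k+1})$. Since $u_k=(1-\lambda_k)y+\lambda_kz$,

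$$\partial_y\partial_zR_k=\lambda_k(1-\lambda_k)\,\psi''(u_k).\tag{8}$$

The inverse change of coordinates is given by $\bar\omega e^{\delta l}=(c_{k+1}-c_{k-1})/(z-y)$ and $x=c_{k-1}-y\bar\omega e^{\delta l}$. Its first and second derivatives are $O(1/\delta)$ along the path.

Lemma 2 and the chain rule give $|\psi''(u_k(t))|\le C\pi_n$ for $t\in J$. Thus $|\psi''|\le C\pi_n$ on $[-A,A]$. Since $\psi(0)=0$ and $\psi(1)=1$,

$$|\psi(u)-u|+|\psi'(u)-1|\le C\pi_n\quad\text{for }|u|\le A.$$

As $\hat G=\psi\circ G$ and $A$ is arbitrary, this proves the bound for $\hat G$.

*Step 3: the thresholds.* For $t\in J$, Step 2 gives

$$R_k(S_t)=(\lambda_k-\hat\lambda_k)\big(u_{k+1}(t)-u_{k-1}(t)\big)+O(\pi_n).$$

The left side is $O(\pi_n)$ by Lemma 2, so $|\hat\lambda_k-\lambda_k|\le C\pi_n$. The $\lambda_k$ determine the ratios of consecutive gaps. Together with $c_0=0$ and $c_N=N$, finitely many of them determine each $c_k$ smoothly. Hence $|\hat c_k-c_k|\le C\pi_n$ w.h.p. ∎

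### 7.5 Proof of Theorems 3 and 4(b)

*Step 1: replacing $(\hat G,\hat c)$ by $(G,c)$.* Choose $M$ so that $p_{-M}<1/8$ and $p_M>7/8$ at all times. By (7), w.h.p. the vectors $\hat p^l_j$ and $\hat p^l_{j+1}$ are uniformly close to $p(s_j)$ in the coordinates $|k|\le M$. Only these coordinates then enter $\Phi$.

By Section 7.4, the gradient of $f\circ\Phi_{\hat G,\hat c}-\varphi$ is $O(\pi_n)$ on a fixed neighborhood of the possible values of $p$. The replacement therefore changes $U_j$ by at most $C\pi_n\prod_l|\hat p^l_{j+1}-\hat p^l_j|$. By (7), it changes both $\hat Q$ and $\hat{\mathcal V}$ by $O_p(\pi_n)$. For a fixed model and $\varepsilon<1/4$, this is $o_p(n^{-1/4})$.

We may thus take $U_j=\prod_l(\varphi(\hat p^l_{j+1})-\varphi(\hat p^l_j))$. We modify $\varphi$ outside that neighborhood so that it is smooth and compactly supported on $\mathbb R^{2M+1}$.

*Step 2: conditional means.* Write $\mathrm dp=\mu^p\mathrm dt+\sigma^p\mathrm dW$ and $\varphi'_j=\nabla\varphi(p(s_j))$. Let $x_j$ collect the four vectors $\hat p^l_{j+i}-p(s_j)$, for $i=0,1$ and $l=1,2$. Taylor's formula gives

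$$U_j=\prod_l\varphi'_j\cdot(\hat p^l_{j+1}-\hat p^l_j)+\Gamma_j(x_j)+O_*(\Delta^2),$$

where $\Gamma_j$ is a cubic form with bounded $\mathcal G_j$-measurable coefficients.

Define $x'_j$ by *freezing at $s_j$*. That is, in (7) drop the remainder and the drift, replace $\sigma^p_t$ by $\sigma^p_{s_j}$, and replace the summands of $e^l$ by $\mathbf 1\{\eta_i<u_k(s_j)\}-p_k(s_j)$. The change in each summand has conditional variance $O_*(\Delta^{1/2})$. The Rosenthal and Burkholder inequalities give $x_j-x_j'=O_*(\Delta^{3/4})$.

Given $\mathcal G_j$, the vector $x'_j$ is a centered Gaussian plus independent centered averages of $K$ bounded terms. Its third moments are therefore $O(K^{-2})$. It follows that $E_j\Gamma_j(x_j)=O_*(\Delta^{7/4})$.

Let $\Lambda_j$ be the tent function of height one on $[s_j,s_{j+2}]$, so that $\bar p_{j+1}-\bar p_j=\int\Lambda_j\,\mathrm dp$. The odd and even errors are conditionally independent and centered. So the leading product in $U_j$ has conditional mean

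$$E_j\Big(\int\Lambda_j\,\varphi_j'\cdot\mathrm dp\Big)^2+O_*(\Delta^2).$$

The squared martingale part contributes $\frac23\Delta a_{s_j}+O_*(\Delta^2)$, because $\sigma^p\sigma^{p\top}$ is an Itô process with bounded coefficients. The squared drift part is $O(\Delta^2)$. In the cross term we may replace $\mu^p_t$ by $\mu^p_t-\mu^p_{s_j}$. Its $L^1$ norm is then $O(\Delta^{3/2})$, and is $o(\Delta^{3/2})$ for a fixed model, by continuity.

Since $a$ is an Itô process with bounded coefficients, $\Delta\sum_ja_{s_j}=[\vartheta,\vartheta]_1+O_p(\Delta)$. Therefore

$$\tfrac32\sum_jE_jU_j-[\vartheta,\vartheta]_1=O_p(n^{-1/4}),$$

with $o_p$ in place of $O_p$ for a fixed model.

Also, $U_j=O_*(\Delta)$ is $\mathcal G_{j+2}$-measurable. Splitting into odd and even $j$ gives two martingales, so $\sum_j(U_j-E_jU_j)=O_p(n^{-1/4})$. With Step 1, this proves Theorem 4(b).

*Step 3: the limit law.* Let $\varsigma_j=\varphi'_j\sigma^p_{s_j}$ and $\xi^l_j=\varphi'_j\cdot e^l_j$, and put

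$$\alpha_j=\int_{s_j}^{s_{j+1}}\frac{t-s_j}\Delta\,\varsigma_j\,\mathrm dW_t,\qquad\beta_j=\int_{s_j}^{s_{j+1}}\frac{s_{j+1}-t}\Delta\,\varsigma_j\,\mathrm dW_t,\qquad D_j=\alpha_j+\beta_{j+1}.$$

Write $m_j=\Delta a_{s_j}$ and $y_j=v_{s_j}/K$. Given $\mathcal G_j$, the pair $(\alpha_j,\beta_j)$ is Gaussian with variances $m_j/3$ and covariance $m_j/6$. Given $\mathcal F^{(0)}$, the variance of $\xi_j^l$ is $y_j+O_*(\Delta^{3/2})$.

We have $U_j=\prod_l(D_j+\xi^l_{j+1}-\xi^l_j)+O_*(\Delta^{3/2})$. After conditional centering, the remainders sum to $O_p(\Delta)$. Regrouping by blocks gives

$$\sum_j(U_j-E_jU_j)=\sum_j\chi_j+\sum_j\chi'_j+O_p(\Delta),$$

where

$$\chi_j=\alpha_j^2+\beta_j^2-\tfrac23m_j+2\alpha_{j-1}\beta_j,$$

$$\chi_j'=(D_{j-1}-D_j)(\xi^1_j+\xi^2_j)+2\xi^1_j\xi^2_j-\xi^1_{j-1}\xi^2_j-\xi^2_{j-1}\xi^1_j.$$

We use an elementary law of large numbers. If $Z_j$ is $\mathcal G_{j+4}$-measurable and bounded in $L^2$, then $\Delta\sum_j(Z_j-E_jZ_j)\to0$ in $L^2$.

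For $\chi_j$ we apply Jacod's stable limit theorem [Jacod and Protter, 2012, Theorem 2.2.15]. It states that the sum of martingale differences on the blocks converges stably to a mixed normal with variance $V_1$ if, for every $t$, the sums over $j\le t/\Delta$ of

- their conditional variances converge in probability to a continuous adapted $V_t$;
- their conditional fourth moments converge in probability to zero;
- their conditional covariances with the increments of $W$, and of each bounded martingale orthogonal to $W$, converge in probability to zero.

We check these conditions for $n^{1/4}\chi_j$. First, $E_j\chi_j^2=\frac59m_j^2+\frac43m_j\alpha_{j-1}^2$, which the law of large numbers lets us replace by $m_j^2$. Second, the fourth moments sum to $O(n\Delta^3)\to0$. Third, $\chi_j$ is a stochastic integral against $W$ over block $j$, so orthogonal martingales contribute nothing. Its covariance with the increment of $W$ is $\Delta\alpha_{j-1}\varsigma_j$, and these terms sum to $O_p(\Delta)$. Hence

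$$n^{1/4}\sum_j\chi_j\overset{\mathcal L-s}{\longrightarrow}\mathcal{MN}\Big(0,\ 2\theta\int_0^1a_t^2\,\mathrm dt\Big).$$

Given $\mathcal F^{(0)}$, the $\chi'_j$ are martingale differences with predictable variances

$$y_j\sum_l(D_{j-1}-D_j-\xi^l_{j-1})^2+4y_j^2+O_*(\Delta^{5/2}).$$

The law of large numbers lets us replace these by $2m_jy_j+6y_j^2$. Lyapunov's condition holds because $\chi_j'=O_*(\Delta)$. By the martingale central limit theorem, the conditional law of $n^{1/4}\sum_j\chi'_j$ converges in probability to the centered normal law with variance $\int_0^1(2a_tv_t/\theta+3v_t^2/\theta^3)\,\mathrm dt$.

Since $\sum_j\chi_j$ is $\mathcal F^{(0)}$-measurable, conditional characteristic functions show that the two variances add. Multiplying by $9/4$ gives $\mathcal V$.

*Step 4: the variance estimator.* Linearize $U_j,U_{j+1},U_{j+2}$ and freeze them at $s_j$. This changes each by $O_*(\Delta^{5/4})$. Given $\mathcal G_j$, the frozen variables belong to a stationary 1-dependent sequence. Its variance and lag-one covariance are

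$$(\tfrac23m_j+2y_j)^2+(\tfrac23m_j)^2\qquad\text{and}\qquad(\tfrac16m_j-y_j)^2+(\tfrac16m_j)^2.$$

Consequently,

$$E_j(U_j^2+2U_jU_{j+1}-3U_jU_{j+2})=m_j^2+2m_jy_j+6y_j^2+O_*(\Delta^{9/4}).$$

The law of large numbers gives $\hat{\mathcal V}\to\mathcal V$ in probability. ∎

### 7.6 Proof of Theorem 4(a) and (c)

Let $F_0(u)=1/(1+3^{-u})$, which satisfies Assumption 1.

**Lemma 3.** *Let $x\in\mathbb R$. Let $(z_k)$ and $(z_k')$ have gaps in $[1/4,4]$, and let both $z_k$ and $z_k'$ lie within $1+|k-x|/2$ of $k-x$. Suppose that $|z_k-z'_k|\le\zeta(1+(k-x)^2)$ for all $k$. Then the laws on $\mathbb Z$ with cumulative probabilities $F_0(z_k)$ and $F_0(z_k')$ are at Hellinger distance at most $C\zeta$, for an absolute constant $C$.*

*Proof.* Let $z^s_k=(1-s)z_k+sz_k'$ and $P_k(s)=F_0(z^s_{k+1})-F_0(z^s_k)$. Since $\log F_0'$ is Lipschitz, the quantities $P_k(s)$, $F_0'(z^s_k)$ and $F_0'(z^s_{k+1})$ are comparable. They are at most $C3^{-|k-x|/2}$. Hence

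$$\sum_k\big(\sqrt{P_k(1)}-\sqrt{P_k(0)}\big)^2\le\int_0^1\sum_k\frac{P_k'(s)^2}{4P_k(s)}\,\mathrm ds\le C\zeta^2\sum_k\big(1+(k-x)^4\big)3^{-|k-x|/2}\le C\zeta^2.\qquad∎$$

Squared Hellinger distances are subadditive over products. So for $n$ independent observations, each satisfying the lemma, the total variation distance is at most $C\sqrt n\,\zeta$.

**The test.** Suppose first that $\delta=0$. Then $p_1=F(G(p_0)+c_1/\bar\omega)$. Approximate this function of $p_0$ as in Step 1 of Section 7.4. Lemma 1 shows that $T_m$ accepts w.h.p., for every $m\ge4$.

Now let $\gamma<1/2$. Choose $\varepsilon<1/2-\gamma$ and $m=D(\varepsilon)+1$. If $T_m$ accepts with the polynomial $H$, then by Lemma 1, $R=F(u_1)-H(F(u_0))$ satisfies the hypotheses of Lemma 2 w.h.p. So $|\nabla R(S_t)|\le Cn^{-1/2+\varepsilon}=o(\delta)$.

On the other hand, the vector field $\partial_l+\delta x\,\partial_x$ annihilates $u_0$. Thus

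$$(\partial_l+\delta x\,\partial_x)R=-\delta c_1F'(u_1)/\omega,$$

which has modulus at least $\delta/C$. This is a contradiction, so $T_m$ rejects w.h.p.

In the remaining arguments, rounding is ordinary and $\bar\omega=1$.

**No consistent test for $\gamma\ge1/2$.** Let $(X,L)$ be a standard planar Brownian motion and let $F=F_0$. Condition on a path with $\sup|L|\le\nu_0$. Lemma 3 applies to $z_k=(k-X_t)e^{-\delta L_t}$ and $z'_k=k-X_t$, with $\zeta=C\nu_0\delta$.

For small $\nu_0$, the conditional laws of the sample under $\delta=\delta_n$ and $\delta=0$ are within $1/2$ in total variation. The two error probabilities of any test therefore sum to at least $\frac12\mathbb P(\sup|L|\le\nu_0)>0$.

**The lower bound $n^{-(1/2-2\gamma)_+}$.** Keep $(X,L)$ as above. Let $\nu=\nu_0\min(1,n^{-1/2}\delta^{-2})$, with $\nu_0\le1/(4\pi)$. We compare two models.

The first has state $(X,L)$ and noise law $F_0(u+\nu\sin2\pi u)$. The second has noise law $F_0$ and state

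$$\tilde L=L\,(1+2\pi\nu\cos2\pi X),\qquad\tilde X=X+\nu e^{\delta\tilde L}\sin2\pi X.$$

The map $(X,L)\mapsto(\tilde X,\tilde L)$ has locally bounded derivatives, uniformly in $n$. Its Jacobian determinant is $(1+2\pi\nu\cos2\pi X)^2+O(\delta)$, locally uniformly. So both sequences are regular.

By the support property of Wiener measure, the event

$$\mathcal B=\Big\{\sup|L|\le1,\quad\max X-\min X\ge3,\quad\int_0^1\cos2\pi X_t\,\mathrm dt\ge\tfrac12\Big\}$$

has positive probability. For large $n$, it implies $\mathcal M$ in both models.

Fix a path in $\mathcal B$ and a time. Put $w=e^{-\delta L}$ and $g=2\pi\nu\cos2\pi X$. The cumulative probabilities in the two models are $F_0(z_k)$ and $F_0(z_k')$, where

$$z_k=(k-X)w+\nu\sin2\pi\big((k-X)(w-1)-X\big),\qquad z_k'=(k-X)w^{1+g}-\nu\sin2\pi X.$$

Expanding the sine gives

$$z_k=(k-X)\big(w+g(w-1)\big)-\nu\sin2\pi X+O\big(\nu\delta^2(k-X)^2\big).$$

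Also $w^{1+g}=w+g(w-1)+O(\nu\delta^2)$. So Lemma 3 applies with $\zeta=C\nu\delta^2\le C\nu_0n^{-1/2}$. For small $\nu_0$, the conditional laws of the sample are within $1/2$ in total variation.

By Itô's formula, on $\mathcal B$ and for large $n$,

$$[\tilde X,\tilde X]_1-[X,X]_1\ge4\pi\nu\Big(\int_0^1\cos2\pi X_t\,\mathrm dt-C\delta\Big)>2\nu,$$

$$[\tilde L,\tilde L]_1-[L,L]_1\ge4\pi\nu\int_0^1\cos2\pi X_t\,\mathrm dt>2\nu.$$

Consider either target and any estimator. The probabilities, in the two models, of erring by at least $\nu$ on $\mathcal M$ sum to at least $\mathbb P(\mathcal B)/2$. Choosing the worse model for each $n$ gives the required regular sequence.

**The lower bound $n^{-1/4}$.** This reduces to the Gaussian experiment of Gloter and Jacod [2001]. Let $F$ be Gaussian, $L=W^2$ and $X=\sqrt a\,W^1$, where $a\in\{a_0,a_0+\nu_0n^{-1/4}\}$. Put $P_0=\mathbb P(\sup|L|\le1)$. Choose $a_0\ge1$ so large that $\mathbb P(\mathcal M^c)\le P_0/8$ for both values of $a$.

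Condition on a path $L$ with $\sup|L|\le1$. The sample is then obtained, by adding independent noise and rounding, from observations of $X_{t_i}$ with i.i.d. Gaussian errors of a fixed positive variance.

The $j$-th eigenvalue of the matrix $(t_i\wedge t_{i'})$ is at most $Cn/j^2$. The Kullback–Leibler divergence between the two conditional laws is therefore at most

$$C\nu_0^2n^{-1/2}\sum_j\min(1,n^2/j^4)\le C\nu_0^2.$$

For small $\nu_0$, the total variation distance is at most $1/2$. So the probabilities of erring by at least $\nu_0n^{-1/4}/2$ on $\mathcal M$ sum to at least $P_0/4$. Together with the previous bound, this proves (c). ∎
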